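# Removing Promises from Private Continual Release in Fully Dynamic Streams: An Impossibility Theorem and an Extension Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Some of the most accurate mechanisms for continual observation are differentially private only when the stream satisfies a promise, such as a bound on each user's contribution. For offline algorithms under pure privacy, any promise can be removed by doubling $\varepsilon$ (Borgs et al., 2018). We study the online question, with privacy for the entire history of each of $n$ users.

Under pure privacy, the extension theorem fails online, even for promises closed under deleting users. We give a statistic that can be released with error $O(1/\varepsilon)$ under such a promise, or offline without it. Every online mechanism that is purely private on all streams has error $\tilde\Omega(T)$ for this statistic over $T$ steps.

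Under approximate privacy, every such promise can be removed from every sufficiently private mechanism, without changing its outputs on the promise. The privacy parameter grows by a factor $\sqrt{\log n}\cdot\mathrm{poly}(\log(T/\delta)/\varepsilon)$, and the dependence on $n$ is essentially optimal.

We also resolve a question of Andersson, Jain and Sivakumar on triangle counting. A polynomial-time mechanism that is approximately private on all graph streams matches their error, including its leading constant, when the degree bound is large. For small degree bounds, no mechanism matches it.

## 1 Introduction

In the continual observation model [DNPR10, CSS11], a mechanism reads a stream and publishes an output after every step. When the stream contains deletions, the worst-case error is often polynomial in its length. Good accuracy therefore requires a promise that limits what one user contributes.

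**Promises for Accuracy and for Privacy.** Andersson, Jain and Sivakumar [AJS26] show that bounded contribution gives error $O(\sqrt{Dk}\log T)$ for several cardinality estimation problems. Here $D$ bounds a user's effect at one time, and $k$ bounds the total variation of that effect. For distinct elements and degrees they enforce the bound by truncation, so privacy is unconditional. For triangles, their mechanism is private only on streams that obey the promise, and they ask whether this can be repaired.

**Why Offline Tools Do Not Apply.** Removing one user can change the contributions of others, so truncation can cascade. Offline, the extension theorem of [BCSZ18] bypasses this problem for every promise. Its construction needs the whole input before producing any output, as noted in [JSW24]. The triangle question is thus one case of a more basic question.

> *If an online mechanism is private on well-behaved streams, is there an online mechanism that is private on all streams and agrees with it on the well-behaved ones?*

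For promises closed under deleting users, the answer is no for pure privacy and yes for approximate privacy.

## 2 Our Results

A *promise* is a set $H$ of streams. It is *hereditary* if it is closed under deleting a user. Its *shadow* $H^{\downarrow j}$ consists of the streams obtained from $H$ by deleting at most $j$ users. Thus $H^{\downarrow j}=H$ when $H$ is hereditary. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, let

$$L=L(\varepsilon,\delta)=\left\lceil \frac{16}{\varepsilon}\ln\frac{4(T+1)}{\delta}\right\rceil+1 .$$

| Setting | Privacy | Guarantee | Source |
|---|---|---|---|
| Offline | Pure | $\varepsilon=2\varepsilon_0$ suffices | [BCSZ18] |
| Online | Pure | $\varepsilon=\Omega(\log n)$ is needed, even for $\varepsilon_0=n^{-1/8}$ | Theorem 2.1 |
| Online | Approximate | $\varepsilon_0\approx\varepsilon^{5/2}/\sqrt{\log n}$ suffices | Theorem 2.2 |
| Online | Approximate | $\varepsilon_0\approx\varepsilon^{3/2}/\sqrt{\log n}$ does not suffice | Theorem 2.3 |

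*Table 1: Passing from privacy $\varepsilon_0$ on a hereditary promise to privacy $\varepsilon$ on all streams. The last two rows omit factors polynomial in $\log(T/\delta)$.*

**Pure and Concentrated Privacy.**

**Theorem 2.1.** *There is a constant $c>0$ such that, for infinitely many $T$, there are $n\le T^7$ users, a hereditary promise $H$ and a statistic $f$ with the following properties.*

1. *For all neighbors $x,x'\in H$, we have $\sum_t|f_t(x)-f_t(x')|\le1$.*
2. *Suppose an online mechanism is $\varepsilon$-DP on all streams with $\varepsilon\le c\log n$, or $\rho$-zCDP on all streams with $\rho\le c\log^2T/T$. Then it has $\mathsf{MeanSE}=\Omega(T/\log^3T)$ on some stream in $H$.*

By the first property, the Laplace mechanism is $\varepsilon$-DP on $H$ with error $\sqrt2/\varepsilon$. By [BCSZ18], an offline mechanism achieves error $O(1/\varepsilon)$ on $H$ with privacy on all streams. The large error appears only when online release and unconditional privacy are required together.

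For zCDP at the stated threshold, the error rises from $O(1/\sqrt\rho)$ to $\tilde\Omega(1/\rho)$. The threshold $\log n$ for pure privacy is optimal (Proposition 6.3).

**Approximate Privacy.**

**Theorem 2.2.** *There is a constant $c>0$ such that the following holds. Let*

$$\varepsilon_0=\frac{c\,\varepsilon}{L^{3/2}\sqrt{\ln n\cdot\ln(T/\delta)}},\qquad \delta_0=\delta\varepsilon_0^9 .$$

*Let $H$ be any promise, and let $\mathcal M$ be an online mechanism that is $(\varepsilon_0,\delta_0)$-DP on $H^{\downarrow(2L+1)}$. There is an online mechanism that is $(2\varepsilon,2\delta)$-DP on all streams and has exactly the output distribution of $\mathcal M$ on every stream in $H$.*

The loss does not depend on the output space or on how much data a user holds. For the statistic of Theorem 2.1, this gives error $\mathrm{poly}(\log(T/\delta)/\varepsilon)$. It also makes the framework of [AJS26] unconditionally private, and gives node-private subgraph counts with deletions (Corollary 7.3). The general construction is not efficient, since it enumerates $n^{O(L)}$ sets.

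**Theorem 2.3.** *Let $\varepsilon\in(0,1]$, $0<\delta\le(\varepsilon/10)^4$, $\ell=\ln(1/\delta)$ and $n\ge(C\ell/\varepsilon)^6$, where $C$ is a sufficiently large constant. For some $T=\Theta(\ell\log n/\varepsilon)$, there are a hereditary promise $H$ and an online mechanism $\mathcal M$ that is $\varepsilon_0$-DP on $H$, with*

$$\varepsilon_0=O\!\left(\frac{\varepsilon^{3/2}\log^2T}{\ell\sqrt{\log n}}\right),$$

*such that every $(\varepsilon,\delta)$-DP online mechanism is at total variation distance at least $0.9$ from $\mathcal M$ on some stream in $H$.*

For fixed $\varepsilon$ and $\delta$, the factor $\sqrt{\log n}$ in Theorem 2.2 is therefore optimal up to $\mathrm{poly}(\log\log n)$. A polynomial loss in $\varepsilon$ is also necessary, although we do not determine its exponent.

**Triangle Counting.** Here the users are edges. The *triangle contribution* of an edge is the total variation over time of the number of triangles containing it [AJS26]. Let $H_{D,k}$ be the graph streams with degrees at most $D$ and triangle contributions at most $k$. This promise is not hereditary, because simultaneous changes can cancel.

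**Theorem 2.4.** *For all $\rho>0$ and $\delta'\in(0,1)$, there is a polynomial-time triangle counting mechanism that is $(\varepsilon+\rho+2\sqrt{\rho\ln(1/\delta')},\ \delta+\delta')$-DP on all fully dynamic graph streams. On $H_{D,k}$ it is unbiased and satisfies*

$$\mathsf{MaxSE}\le\left(\frac{\ln T}{\pi}+1.067\right)\sqrt{\frac{k}{2\rho}}\left(\sqrt D+O\big(LD^{1/4}+L^{3/2}\big)\right).$$

When $D=\omega(L^4)$, this is $1+o(1)$ times the bound that [AJS26] obtain with $\rho$-zCDP on the promise alone. Some additional term is unavoidable: Theorem 8.3 shows that error $O(\sqrt{Dk/\rho}\,\log T)$ cannot hold for all parameters.

## 3 Technical Overview

**The Obstruction.** A bad stream may be repaired by deleting $r$ users in $n^{\Omega(r)}$ ways. An online mechanism does not know which repair will remain valid. We associate each repair with a word of $\Theta(r\log n)$ bits, which the stream reveals one step too late. On the repaired stream, the statistic predicts every bit. On the original stream no mechanism can predict the bits, and group privacy over $r$ users gives a contradiction. The main task is to keep the sensitivity small after any further deletions. We use a list-recoverable code and a smooth average over its candidate words.

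**The Extension.** Under approximate privacy, the mechanism can halt when the stream is far from the promise. Until then, at most $(n+1)^L$ repairs matter. We follow a random valid repair until it fails and then choose another, which happens $O(L\log n)$ times. At each switch, the base mechanism continues from its conditional distribution given the outputs already published. A splicing lemma shows that the privacy loss grows as the square root of the number of switches.

**Triangles.** We avoid deleting edges altogether. After applying the right factor of the factorization, we subtract the part of each edge's contribution that exceeds a norm bound. Two edges share at most one triangle, so these corrections interact weakly.

## 4 Related Work

**Removing Promises Online.** The closest work is that of Jain, Smith and Wagaman [JSW24], who remove degree promises on insertion-only graph streams. We use their idea of running propose-test-release [DL09] online through the sparse vector technique. Their projections are specific to degrees and insertions.

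**Offline Extensions.** Besides [BCSZ18], several works run an algorithm on a large well-behaved subset of the data and compare such subsets through their intersections [KL23, GKK+23, LRSS25]. We use the same comparison. In our setting the subset must change after outputs have been published, and Theorems 2.1 and 2.3 show that this has a cost. Our rule for changing it is a lazy, randomized form of the halving algorithm [Lit88].

**Other Separations and Triangle Bounds.** Online and offline private query release are separated in [BSU17], and oblivious and adaptive continual observation in [BGW26]. Neither result concerns promises. The worst-case error of fully dynamic triangle counting, with one update per step, is determined up to logarithmic factors in [RSWZ26]. That error is polynomial, whereas our bounds depend on the contribution parameters.

## 5 Preliminaries

A stream $x$ is a sequence of $T$ batches of updates, and $x_{\le t}$ is its prefix of length $t$. Each update belongs to one or more users from a fixed set $U$ of size $n\ge2$. The stream $x-S$ omits every update belonging to a user in $S$. The streams $x$ and $x-u$ are *neighbors*. This covers item, edge and node privacy. Input streams are fixed in advance.

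A *statistic* is a sequence $f=(f_t)$ in which $f_t(x)$ depends only on $x_{\le t}$. An *online mechanism* produces $y_t$ after reading $x_{\le t}$. Its errors on $x$ are

$$\mathsf{MaxSE}^2=\max_t\mathbb E(y_t-f_t(x))^2,\qquad \mathsf{MeanSE}^2=\frac1T\sum_t\mathbb E(y_t-f_t(x))^2 .$$

We assume that a mechanism being extended has conditional densities $p(y_t\mid x_{\le t},y_{<t})$ with respect to a fixed $\sigma$-finite measure. This includes all mechanisms with countable output spaces, and the Gaussian and Laplace mechanisms used below. On histories of density zero, the conditional densities are chosen arbitrarily.

Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and vice versa. A mechanism is *$(\varepsilon,\delta)$-DP on $H$* if its output distributions on any two neighbors in $H$ are $(\varepsilon,\delta)$-indistinguishable. We use composition, post-processing and group privacy as in [DR14].

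For $\rho$-zCDP we use three facts from [BS16]. It is achieved by Gaussian noise of variance $\Gamma^2/(2\rho)$ when the $\ell_2$ sensitivity is $\Gamma$. It implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. It bounds the KL divergence between outputs on inputs at distance $r$ by $\rho r^2$.

### 5.1 The Square-Root Factorization

Let $A$ be the $T\times T$ lower-triangular all-ones matrix, and let $R=\sqrt A$, which is also lower-triangular. Let $\mathcal S_{D,k}$ be the real vectors with $\ell_1$ norm at most $k$ and all interval sums in $[-D,D]$. The *difference stream* of $f$ has entries $f_t-f_{t-1}$, with $f_0=0$.

**Theorem 5.1** ([AJS26]). *The largest row norm and the largest column norm of $R$ have a common value $\nu$, with $\nu^2\le\ln(T)/\pi+1.067$. Every $\Delta\in\mathcal S_{D,k}$ satisfies $\|R\Delta\|_2\le\nu\sqrt{Dk}$.*

### 5.2 Halting Privately

A *score* is a nonnegative statistic $s$ such that each $s_t$ changes by at most $1$ between neighbors. For neighbors $x,x'$, let $T^*$ be the length of the longest initial period during which both of their scores are at most $L$. The next lemma is a form of the test in [JSW24].

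**Lemma 5.2.** *Let $\mathcal Y$ be an online mechanism whose first $T^*$ outputs are $(\varepsilon',\delta')$-indistinguishable for every pair of neighbors. There is an $(\varepsilon+\varepsilon',\delta+\delta')$-DP online mechanism that agrees in distribution with $\mathcal Y$ on every stream whose scores are all zero.*

*Proof.* Let $h=(4/\varepsilon)\ln(4(T+1)/\delta)$. Independently draw $\zeta_0\sim\mathrm{Lap}(2/\varepsilon)$ and $\zeta_1,\dots,\zeta_T\sim\mathrm{Lap}(4/\varepsilon)$, and clamp each to $[-h,h]$. Relay the outputs of $\mathcal Y$ until the first $t$ with $s_t+\zeta_t>2h+\zeta_0$. From that step on, output $\bot$.

Without clamping, the halting time is $\varepsilon$-DP [DR14, Theorem 3.23]. Clamping changes some draw with probability at most $\delta/4$, and $1+e^\varepsilon\le4$. Hence the halting time is $(\varepsilon,\delta)$-DP.

The mechanism never halts at score zero, and always halts at a score above $4h$. Since $4h\le L-1$, it relays no output after time $T^*$ on either neighbor. Its transcript is therefore a function of the halting time and the first $T^*$ outputs of $\mathcal Y$. These are independent, so composition finishes the proof. ∎

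## 6 Promises That Cannot Be Removed

### 6.1 The Construction

Fix positive integers $r,q$ and set

$$m=\lfloor (r/8)\log_2q\rfloor,\qquad J=rm,\qquad K=24m,\qquad T=m+1 .$$

Assume $m\ge2$ and $q\ge16J^2$. The users are $U=[r]\times[q]$. We assign a set $W(v)\subseteq U$ of size $r$ to each word $v\in\{\pm1\}^m$. Call $v$ *heavy for $S$* if $|W(v)\cap S|>r/2$.

**Lemma 6.1.** *The sets can be chosen so that (a) every $S$ with $|S|\le J$ has at most $K$ heavy words, and (b) for every $w$, the only word heavy for $W(w)$ is $w$.*

*Proof.* For each $v$, independently choose one uniform user from each row $\{i\}\times[q]$. If $|S|\le J$, a given word is heavy for $S$ with probability at most $2^r(J/q)^{r/2}\le q^{-r/4}$. So $S$ has at least $K$ heavy words with probability at most $(2^mq^{-r/4})^K\le q^{-3J}$. There are at most $(rq+1)^J\le q^{2J}$ such sets, so (a) fails with probability less than $1/2$.

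A union bound over pairs shows that (b) fails with probability at most $\frac12 4^m(4/q)^{r/2}\le\frac12(16/q)^{r/4}\le\frac12$. ∎

For a word $w$, define a stream $x^w$ as follows. At time $1$, every user makes an insertion. At time $t+1$, every user makes an insertion if $w_t=1$, and does nothing otherwise. Let

$$H=\{x^w-S:\ w\in\{\pm1\}^m,\ S\supseteq W(w)\},\qquad z^w=x^w-W(w).$$

This promise is hereditary. Put $\kappa=(2/r)\ln K$ and

$$\varphi_v(S)=\left(e^{-\kappa|W(v)\setminus S|}-1/K\right)_+ .$$

This weight is positive exactly when $v$ is heavy for $S$. For $S\supseteq W(w)$, define

$$Z_t=\sum_{v:\,v_{<t}=w_{<t}}\varphi_v(S)\quad(t\le m+1),\qquad \mu_t=\frac1{Z_t}\sum_{v:\,v_{<t}=w_{<t}}\varphi_v(S)\,v_t\quad(t\le m).$$

The word $w$ contributes $1-1/K$ to $Z_t$, so $Z_t\ge1/2$. Finally, let $\Delta=20\ln^2(2K)/r$ and

$$f_t(x^w-S)=\frac{(1-|S|/J)_+}{\Delta}\,\mu_t\quad(t\le m).$$

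This depends only on the prefix. Indeed, the first step reveals $S$, and if $|S|<J$ then some user remains and has revealed $w_{<t}$. Set $f_T=0$, and set $f_t=0$ on prefixes that do not occur in $H$.

**Lemma 6.2.** *Neighbors $x,x'\in H$ satisfy $\sum_t|f_t(x)-f_t(x')|\le1$. Moreover, $f_t(z^w)=\alpha w_t$ for $t\le m$, where $\alpha=(1-1/m)/\Delta=\Theta(r/\log^2T)$.*

*Proof.* The second statement follows from Lemma 6.1(b).

For the first, compare $S\supseteq W(w)$ with $S'=S\cup\{u\}$, using primes for quantities at $S'$. If $|S|\ge J$, both statistics vanish. Otherwise at most $K$ words are heavy for $S'$, so $1/2\le Z_t\le Z_t'\le K$.

Let $d_t=Z_t-Z_{t+1}$ be the weight of the words that first disagree with $w$ at position $t$. Then $\mu_t=w_t(1-2d_t/Z_t)$, and

$$\sum_t\frac{d_t}{Z_t}\le\sum_t\ln\frac{Z_t}{Z_{t+1}}\le\ln(2K).\tag{1}$$

The same holds with primes. For each word heavy for $S'$,

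$$0\le\varphi_v'-\varphi_v\le\kappa(\varphi_v'+1/K),\tag{2}$$

and for every other word both weights are zero. Summing (2) gives $Z_t'-Z_t\le\kappa(Z_t'+1)\le3\kappa Z_t'$. Each word contributes to at most one $d_t'$, so (1) and (2) also give

$$\sum_t\frac{d_t'-d_t}{Z_t'}\le\kappa\ln(2K)+2\kappa .$$

Consequently,

$$\frac12\sum_t|\mu_t-\mu_t'|\le\sum_t\left(\frac{d_t'-d_t}{Z_t'}+\frac{d_t}{Z_t}\cdot\frac{Z_t'-Z_t}{Z_t'}\right)\le\kappa\,(4\ln(2K)+2).$$

The factor $(1-|S|/J)_+$ changes by at most $1/J$, and $|\mu_t|\le1$. Since $\ln(2K)>4$, we conclude that

$$\Delta\sum_t|f_t-f_t'|\le\frac mJ+2\kappa\,(4\ln(2K)+2)\le\frac{20\ln^2(2K)}r=\Delta.\qquad∎$$

### 6.2 Lower Bounds

For a transcript $y$, let $C_w(y)=\sum_{t\le m}w_t\,\mathrm{sgn}(y_t)$. Here $\mathrm{sgn}$ is $-1$ on negative reals and $1$ on every other output.

Run any online mechanism $\mathcal M'$ on $x^w$ with $w$ uniform. The bit $w_t$ is independent of everything read or produced through time $t$. Hence $C_w$ is a sum of $m$ independent uniform signs. By Hoeffding's inequality, for each $a>0$ there is a word $w$ with

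$$\Pr[C_w(\mathcal M'(x^w))\ge a]\le e^{-a^2/(2m)}.\tag{3}$$

The streams $x^w$ and $z^w$ are at distance $r$.

*Proof of Theorem 2.1.* Take $r$ large and $q=r^6$. The assumptions of the construction hold, $n=r^7$, and $T=\Theta(r\log r)$. Lemma 6.2 gives the first property.

Let $E$ be the event $C_w\ge m/2$, with $w$ chosen by (3). It has probability at most $e^{-m/8}$ on $x^w$. We claim that it has probability at most $1/2$ on $z^w$.

Suppose first that $\mathcal M'$ is $\varepsilon$-DP with $\varepsilon\le m/(16r)=\Theta(\log n)$. Group privacy bounds the probability by $e^{\varepsilon r-m/8}\le1/2$.

Suppose instead that $\mathcal M'$ is $\rho$-zCDP with $\rho\le m/(32r^2)=\Theta(\log^2T/T)$. We use $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$. A probability above $1/2$ would give $\rho r^2\ge m/16-\ln2$, which is false for large $m$.

Outside $E$, more than $m/4$ outputs have the wrong sign, and each has error at least $\alpha$. Thus $\mathsf{MeanSE}^2\ge m\alpha^2/(8T)$ on $z^w$. Finally, $\alpha=\Theta(T/\log^3T)$. ∎

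*Proof of Theorem 2.3.* Take $r=\lfloor\ell/(4\varepsilon)\rfloor$ and $q=\lfloor n/r\rfloor$, leaving any extra users unused. For large $C$, the assumptions of the construction hold, $m\ge32\ell$, and $m=\Theta(\ell\log n/\varepsilon)$. Set

$$\varepsilon_0=\alpha^{-1}\sqrt{32\ell/m},$$

which has the claimed order. Let $\mathcal M$ add independent $\mathrm{Lap}(1/\varepsilon_0)$ noise to each $f_t$. By Lemma 6.2, it is $\varepsilon_0$-DP on $H$.

Let $a=\sqrt{2m\ell}$. Under $\mathcal M(z^w)$, the terms of $C_w$ are independent signs. Since $\alpha\varepsilon_0\le1$, each has mean $1-e^{-\alpha\varepsilon_0}\ge\alpha\varepsilon_0/2$. Thus $\mathbb E\,C_w\ge2a$, and Hoeffding's inequality gives $\Pr[C_w\ge a]\ge1-\delta$.

Now let $\mathcal M'$ be $(\varepsilon,\delta)$-DP, and choose $w$ by (3). Group privacy and $r+1\le2\delta^{-1/4}/\varepsilon$ give

$$\Pr[C_w(\mathcal M'(z^w))\ge a]\le e^{r\varepsilon}(r+1)\delta\le2\sqrt\delta/\varepsilon\le0.02.\qquad∎$$

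### 6.3 The Threshold for Pure Privacy

**Proposition 6.3.** *Let $\mathcal M$ be $\varepsilon_0$-DP on a hereditary promise $H$, and let $\beta\in(0,1)$. Some $(\varepsilon_0+\ln(4nT/\beta^2))$-DP online mechanism is within total variation distance $\beta$ of $\mathcal M$ on every stream in $H$.*

*Proof.* Form $S$ by including each user independently with probability $a=\beta/(2n)$, and run $\mathcal M$ on $x-S$. Before each output, halt if the current prefix of $x-S$ does not occur in $H$. Otherwise halt with probability $b=\beta/(2T)$. On $H$, this differs from $\mathcal M$ with probability at most $\beta$.

For $y$ of length $t$, let $G(x,y)$ be the expectation over $S$ of the density of $y$ under $\mathcal M(x-S)$, counted as zero when $(x-S)_{\le t}$ does not occur in $H$. For almost every $y$,

$$a\,G(x-u,y)\le G(x,y)\le e^{\varepsilon_0}G(x-u,y).$$

The first inequality restricts to the event $u\in S$. The second uses heredity and privacy on $H$. The complete transcript whose outputs before halting are $y$ has density between $b(1-b)^tG(x,y)$ and $(1-b)^tG(x,y)$. So the likelihood ratio between neighbors is at most $e^{\varepsilon_0}/(ab)$. ∎

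## 7 The Extension Theorem

### 7.1 Splicing Output Processes

Consider at most $m$ output processes $P_i$, each given by conditional densities and assigned a *lifetime* $\tau_i$. A *schedule* is a fixed sequence $i(t)$ with $\tau_{i(t)}\ge t$. Its *splice* draws $y_t$ from $P_{i(t)}(\cdot\mid y_{<t})$.

The next proof follows the martingale argument for advanced composition [DRV10]. The additional difficulty is that the processes are close only on their own typical histories, while the splice has a different distribution.

**Lemma 7.1.** *Suppose that, for all $i,j$, the first $\min(\tau_i,\tau_j)$ outputs of $P_i$ and $P_j$ are $(\eta,\gamma)$-indistinguishable. Consider two schedules of a common length at most $T$, both constant on each part of a partition of time into at most $m$ intervals. If*

$$\varepsilon_*:=65m\eta^2+8\eta\sqrt{2m\ln(1/\beta)}\le1,$$

*then their splices $Q,Q'$ are $(\varepsilon_*,\ (T+1)\beta+36m^3\gamma/\eta^3)$-indistinguishable.*

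*Proof.* Let the intervals end at $t_1<t_2<\cdots$, and let $t_0=0$. Write $Y_b$ for the history through time $t_b$, and let $I_b=\{i:\tau_i\ge t_b\}$. Note that $8\eta\le1$.

*Typical histories.* Call $Y_b$ *balanced* if its densities satisfy $0<P_i(Y_b)\le e^{4\eta}P_j(Y_b)$ for all $i,j\in I_b$. Call it *good* if it is balanced and, unless $b$ is the last interval,

$$P_j[Y_{b+1}\text{ is unbalanced}\mid Y_b]\le\eta^2\quad\text{for all }j\in I_{b+1}.$$

Fix $i,j\in I_b$, and let $E$ be the event $P_i(Y_b)>e^{2\eta}P_j(Y_b)$. Then $P_i(E)\le e^{-\eta}P_i(E)+\gamma$, so $P_j(E)\le P_i(E)\le2\gamma/\eta$. Applying this in both directions and summing over $j$ gives

$$P_i[Y_b\text{ is unbalanced}]\le\gamma_1:=4m\gamma/\eta .$$

By Markov's inequality, the extra condition for $j\in I_{b+1}$ fails with $P_j$-probability at most $\gamma_1/\eta^2$. On balanced histories, $P_i\le2P_j$. Therefore

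$$P_i[Y_b\text{ is not good}]\le\gamma_1+2m\gamma_1/\eta^2\le\gamma_2:=12m^2\gamma/\eta^3.\tag{4}$$

We may assume $\gamma_2<1$, so the empty history is good. Let $G_b$ be the event that $Y_0,\dots,Y_b$ are all good.

*Privacy loss on good histories.* Let $i_b$ be the index used by $Q$ on interval $b$. Fix any indices $j_b\in I_b$ for $b\le c$, and let $\tilde Q$ be their splice. We claim that

$$Q\big[G_c\text{ and }Q(Y_c)>e^{\varepsilon_*}\tilde Q(Y_c)\big]\le\beta.\tag{5}$$

The logarithm of the density ratio is $\sum_{b\le c}\xi_b$, where

$$\xi_b=\ln\frac{P_{i_b}(Y_b\mid Y_{b-1})}{P_{j_b}(Y_b\mid Y_{b-1})}.$$

Set $X_b=\xi_b$ if $G_{b-1}$ holds and $Y_b$ is balanced, and set $X_b=0$ otherwise. Balance at both ends of the interval gives $|X_b|\le8\eta$. We have $\xi\le1-e^{-\xi}+\xi^2$ for $|\xi|\le1$. So on $G_{b-1}$,

$$\mathbb E_Q[X_b\mid Y_{b-1}]\le P_{i_b}[Y_b\text{ balanced}\mid Y_{b-1}]-P_{j_b}[Y_b\text{ balanced}\mid Y_{b-1}]+64\eta^2\le65\eta^2 .$$

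The Azuma–Hoeffding inequality, for increments in intervals of length $16\eta$, gives $Q[\sum_bX_b>\varepsilon_*]\le\beta$. This proves (5).

*The splice stays good.* Apply (5) to the first $b-1$ intervals with the constant schedule $i_b$. On interval $b$, the processes $Q$ and $P_{i_b}$ use the same conditional densities. Hence, outside an event of $Q$-probability at most $\beta$, the event $G_{b-1}$ implies $Q(Y_b)\le3P_{i_b}(Y_b)$. By (4),

$$Q[G_{b-1}\setminus G_b]\le\beta+3\gamma_2 .$$

There are at most $\min(m,T)$ intervals, so some history is not good with probability at most $T\beta+3m\gamma_2$. Now apply (5) with $\tilde Q=Q'$. The full density ratio exceeds $e^{\varepsilon_*}$ with $Q$-probability at most $(T+1)\beta+3m\gamma_2$. The same argument applies with $Q$ and $Q'$ exchanged. ∎

### 7.2 Following a Random Repair

Define the valid repairs at time $t$ by

$$\mathcal F_t(x)=\{S\subseteq U:\ |S|\le L,\ (x-S)_{\le t}\text{ is a prefix of a stream in }H^{\downarrow L}\}.$$

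These families decrease with $t$.

**Algorithm $\mathcal Y$.**

1. Order the sets of size at most $L$ by putting $\emptyset$ first and the others in uniformly random order.
2. At time $t$, output $\bot$ if $\mathcal F_t(x)$ is empty. Otherwise let $S_t$ be its first member, and output $y_t\sim p(\cdot\mid(x-S_t)_{\le t},y_{<t})$, where $p$ is the conditional density of $\mathcal M$.

**Lemma 7.2.** *For each $x$, with probability at least $1-\beta$, the sequence $S_t$ takes at most $1+L\log_2(n+1)+\log_2(1/\beta)$ values. Each value occupies an interval of time.*

*Proof.* The second statement holds because the families decrease.

List the $N<(n+1)^L$ nonempty sets by decreasing time of last validity, breaking ties in a fixed way. At every time, the valid sets form an initial segment of this list. Every nonempty value of $S_t$ is therefore a left-to-right minimum of the random ranks. The number $X$ of such minima is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/N$. Thus $\mathbb E\,2^X=N+1$, and Markov's inequality gives the bound. ∎

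*Proof of Theorem 2.2.* Let $s_t(x)$ be the smallest value of $|S|+j$ such that $(x-S)_{\le t}$ is a prefix of a stream in $H^{\downarrow j}$, capped at $L+1$. If $(S,j)$ works for $x$, then $(S,j+1)$ works for $x-u$. If $(S,j)$ works for $x-u$, then $(S\cup\{u\},j)$ works for $x$. So $s$ is a score.

On $H$, all scores are zero and $S_t=\emptyset$, so $\mathcal Y$ agrees with $\mathcal M$. By Lemma 5.2, it remains to show that the first $T^*$ outputs of $\mathcal Y$ are $(\varepsilon,\delta)$-indistinguishable on $x$ and $x'=x-u$. Both streams have valid repairs throughout this period. Set

$$\beta=\frac{\delta}{2(T+3)},\qquad m=2\left\lceil1+L\log_2(n+1)+\log_2(1/\beta)\right\rceil=O(L\ln n).$$

Use the same random order on both streams. By Lemma 7.2, except with probability $2\beta$, each uses at most $m/2$ repairs. Fix such an order. Each run of $\mathcal Y$ is then a splice of processes of the form $\mathcal M(x-S)$ or $\mathcal M(x'-S)$. The lifetime of a process is the last time its repair is valid.

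We check the hypothesis of Lemma 7.1. Let $z,z'$ be two of these repaired streams, with repairs $S,S'$ that are both valid at time $t$. Extend $z_{\le t}$ to a stream in $H^{\downarrow L}$, and delete the users of $S'\cup\{u\}$ one at a time. This takes at most $L+1$ steps and stays in $H^{\downarrow(2L+1)}$. It ends at a stream with prefix

$$\big(x-(S\cup S'\cup\{u\})\big)_{\le t}.$$

The same prefix is reached from $z'$ in the same way. The first $t$ outputs depend only on the prefix. By group privacy, the first $t$ outputs of $\mathcal M(z)$ and $\mathcal M(z')$ are therefore $(\eta,\gamma)$-indistinguishable, with

$$\eta=(2L+2)\varepsilon_0,\qquad \gamma=(2L+2)e^\eta\delta_0 .$$

Our choice of $\varepsilon_0$ gives $m\eta^2\ln(1/\beta)=O(c^2\varepsilon^2)$. For small $c$, it follows that $\varepsilon_*\le\varepsilon$ and $m\eta^2\le1/64$. Then $\gamma\le2\eta\delta_0/\varepsilon_0$, and

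$$\frac{36m^3\gamma}{\eta^3}\le\frac{72\,(m\eta^2)^3\,\delta_0}{\varepsilon_0\eta^8}\le\frac\delta2 .$$

Apply Lemma 7.1 and average over the order. The total additive term is at most $2\beta+(T+1)\beta+\delta/2=\delta$. ∎

### 7.3 Consequences for Cardinality Estimation

**Corollary 7.3.** *Let $f$ be any real-valued statistic. Suppose that its difference streams on any two neighbors in $H^{\downarrow(2L+1)}$ differ by a vector in $\mathcal S_{D,k}$. There is an online mechanism that is $(2\varepsilon,2\delta)$-DP on all streams, is unbiased on $H$, and on $H$ satisfies*

$$\mathsf{MaxSE}\le\sqrt{Dk}\cdot\tilde O\big(\sqrt{\log n}\big)\cdot\mathrm{poly}\big(\log(T/\delta)/\varepsilon\big).$$

*Proof.* By Theorem 5.1, the square-root factorization mechanism is $\rho$-zCDP on the shadow with error $\nu^2\sqrt{Dk/(2\rho)}$. Choose $\rho=\Theta(\varepsilon_0^2/\ln(1/\delta_0))$ and apply Theorem 2.2. ∎

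For example, consider counting copies of any connected graph under node privacy. Suppose each node lies in at most $D$ copies at a time, and the copies containing it appear or disappear at most $k$ times in total. This promise is hereditary, and the corollary applies.

## 8 Triangle Counting on All Graph Streams

### 8.1 Subtracting the Excess

For $v\in\mathbb R^T$ and real $a\in[0,T]$, let $v^{(a)}$ keep the first $\lfloor a\rfloor$ coordinates, multiply the next by $a-\lfloor a\rfloor$, and set the rest to zero. Given $B>0$, let $\mathrm{clip}(v)=v^{(a)}$ for the largest $a$ with $\|v^{(a)}\|_2\le B$. Let $\mathrm{exc}(v)=v-\mathrm{clip}(v)$. Both maps can be computed online.

**Lemma 8.1.** *If $\|v-v'\|_2\le\sigma\le B$, then $\|\mathrm{exc}(v)-\mathrm{exc}(v')\|_2\le2\sigma+\sqrt{2B\sigma}$.*

*Proof.* Let $a$ and $a'$ be the clipping points, and assume $a\le a'$. We have $\|v^{(a)}-v'^{(a)}\|_2\le\sigma$. If $a<a'$, then $\|v^{(a)}\|_2=B$, so $\|v'^{(a)}\|_2\ge B-\sigma$. The vectors $v'^{(a)}$ and $v'^{(a')}-v'^{(a)}$ have nonnegative inner product. Therefore

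$$\|v'^{(a')}-v'^{(a)}\|_2^2\le B^2-(B-\sigma)^2\le2B\sigma .$$

In either case, the clipped vectors differ by at most $\sigma+\sqrt{2B\sigma}$. The triangle inequality finishes the proof. ∎

**Theorem 8.2.** *Let $V$ be a real-valued statistic, viewed as a vector in $\mathbb R^T$, and let $v_e(x)=V(x)-V(x-e)$. Suppose $\|v_e(x)-v_e(x-u)\|_2\le\sigma$ for all streams $x$ and users $e\ne u$. Given $B_0\ge0$, set*

$$B=B_0+2L\sigma,\qquad \Gamma=B+4L\big(2\sigma+\sqrt{2B\sigma}\big).$$

*There is an online mechanism with the privacy guarantee of Theorem 2.4 that outputs $V(x)+\mathcal N(0,\frac{\Gamma^2}{2\rho}I)$ whenever $\max_e\|v_e(x)\|_2\le B_0$. It runs in polynomial time given $n+1$ evaluations of $V$ per step.*

*Proof.* Define

$$b_e(t)=\frac{(\|v_e(x)_{\le t}\|_2-B_0)_+}{\sigma},\qquad s_t(x)=\frac12\min_{S\subseteq U}\Big(|S|+\max_{e\notin S}b_e(t)\Big),$$

where an empty maximum is zero. Deleting $u$ sets $b_u$ to zero and changes every other $b_e$ by at most $1$. So $s$ is a score, and it can be computed by sorting.

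Let $\mathcal Y$ add independent $\mathcal N(0,\Gamma^2/(2\rho))$ noise to each coordinate of

$$F(x)=V(x)-\sum_{e\in U}\mathrm{exc}(v_e(x)).$$

If every $v_e(x)$ has norm at most $B_0$, then all scores vanish and $F(x)=V(x)$.

Fix $x$ and $x'=x-u$, and restrict all vectors to the first $T^*$ coordinates. Both scores are at most $L$ at time $T^*$, so on each stream at most $2L$ users have nonzero excess. Since $v_u(x')=0$,

$$F(x)-F(x')=\mathrm{clip}(v_u(x))-\sum_{e\ne u}\big(\mathrm{exc}(v_e(x))-\mathrm{exc}(v_e(x'))\big).$$

The sum has at most $4L$ nonzero terms. By Lemma 8.1, $\|F(x)-F(x')\|_2\le\Gamma$. The Gaussian guarantee and Lemma 5.2 finish the proof. ∎

*Proof of Theorem 2.4.* We first show that on $H_{D,k}$, each triangle appears or disappears at most $3k$ times. At each such change, one of its edges is absent at one of the two consecutive times. That edge's triangle count moves between zero and a positive value, which adds at least one to its contribution. The three edges have total contribution at most $3k$.

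On an arbitrary stream, let $g_\tau(t)$ be the indicator of triangle $\tau$, frozen after its $3k$-th change. Its difference stream $d_\tau$ lies in $\mathcal S_{1,3k}$. Let $V(x)=R\sum_\tau d_\tau$.

Deleting an edge sets $g_\tau$ to zero for the triangles containing it and leaves the others unchanged. Hence $v_e(x)=R\sum_{\tau\ni e}d_\tau$. Two distinct edges lie in at most one common triangle. By Theorem 5.1, the hypothesis of Theorem 8.2 holds with $\sigma=\nu\sqrt{3k}$.

On $H_{D,k}$, freezing has no effect. Each edge's triangle count stays in $[0,D]$ and has total variation at most $k$. Its difference stream thus lies in $\mathcal S_{D,k}$, and we may take $B_0=\nu\sqrt{Dk}$. This gives

$$\Gamma=\nu\sqrt k\left(\sqrt D+O\big(LD^{1/4}+L^{3/2}\big)\right).$$

Apply $R$ online to the output of Theorem 8.2, until that mechanism halts. On $H_{D,k}$, the result is the true triangle count plus centered Gaussian noise, because $R^2=A$. The standard deviation at each step is at most $\nu\Gamma/\sqrt{2\rho}$. ∎

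### 8.2 An Additional Term Is Necessary

**Theorem 8.3.** *Let $8\le D\le k\le T$ and $\delta\le\varepsilon\le1/8$. Suppose a triangle counting mechanism is $(\varepsilon,\delta)$-DP, or $(\varepsilon^2/2)$-zCDP, on all graph streams. On some stream in $H_{D,k}$ with $O(Dk^2)$ nodes, it has*

$$\mathsf{MaxSE}=\Omega\big(\min(D,1/\varepsilon)^2\sqrt k\big).$$

For $D=k=T=\Theta(1/\varepsilon)$ and $\rho=\varepsilon^2/2$, this exceeds $\sqrt{Dk/\rho}\,\log T$ by a factor $\Omega(\sqrt D/\log D)$.

*Proof.* We use Hadamard reconstruction [DY08]. Let $a=\lfloor\min(D,1/\varepsilon)/8\rfloor$. Let $N\in(k/2,k]$ be a power of two, and let $M$ be an $N\times N$ Hadamard matrix whose first row is all ones.

For $s\in\{0,1\}^N$, build $N$ disjoint gadgets. Gadget $i$ has an apex and two sets $B_1,B_2$ of $a$ nodes each. If $s_i=1$, the apex is joined to $B_1\cup B_2$ at all times. If $s_i=0$, these edges never appear. The other edges at time $t\le N$ do not depend on $s$:

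- If $M_{ti}=1$, join every node of $B_1$ to every node of $B_2$.
- If $M_{ti}=-1$, take $a$ fresh nodes and join each to the apex and to all of $B_1\cup B_2$.

The graph does not change after time $N$.

All degrees are at most $3a$. A gadget with $s_i=0$ has no triangles. In a gadget with $s_i=1$, each edge from the apex to $B_1\cup B_2$ lies in exactly $a$ triangles at all times. Each edge between $B_1$ and $B_2$ has contribution at most $N$. Each edge at a fresh node has contribution at most $4a$. So the stream is in $H_{D,k}$.

The triangle count at time $t\le N$ is $f_t=a^2\sum_is_i(3-M_{ti})/2$. Therefore $(Ms)_t=(3f_1-2f_t)/a^2$. If the mechanism has $\mathsf{MaxSE}\le\alpha$ on these streams, each $(Ms)_t$ can be estimated with root mean squared error at most $5\alpha/a^2$. Inverting $M$ gives an estimate $\hat s$ with

$$\mathbb E\|\hat s-s\|_2^2\le25\alpha^2/a^4 .$$

Under either privacy assumption, the outputs on neighbors are at total variation distance at most $2\varepsilon$. Changing $s_i$ changes $2a$ edges, so it moves the output distribution by at most $4a\varepsilon\le1/2$. For uniform $s$, rounding $\hat s_i$ therefore gives the wrong bit with probability at least $1/4$. Hence $\mathbb E\|\hat s-s\|_2^2\ge N/16$, and $\alpha\ge a^2\sqrt N/20$. ∎

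## 9 Conclusion

Hereditary promises can always be removed online under approximate privacy, at the cost given in Theorem 2.2. Under pure privacy, removing them can raise the error from constant to nearly linear in $T$. Several questions remain.

**The Exponent of $\varepsilon$.** Theorems 2.2 and 2.3 place it between $3/2$ and $5/2$.

**Efficiency.** Theorem 8.2 is efficient when any two users interact weakly. We do not know which other promises can be removed in polynomial time.

**Stronger Privacy Notions.** Our main positive results give approximate privacy for streams fixed in advance. We leave open adaptively chosen streams, and whether Theorem 2.4 has an analogue under zCDP.
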